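# Zero Padding Slows Vanishing Gradients in Deep Linear Convolutional Networks at High Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero padding discards signal at the image border, and on small images it has been observed to make gradients vanish faster than circular padding does. One would expect this handicap to fade as images grow. We prove that it reverses. In linear convolutional networks with Gaussian weights, for every odd kernel size $k\ge3$ and every number of channels $c$, zero padding has a strictly larger Lyapunov exponent than circular padding at all large resolutions. The gap stays bounded away from zero as the resolution tends to infinity. Hence the same weights can make gradients and curvature vanish under circular padding and explode under zero padding. For many channels, we locate the crossover resolution within a factor of two of $\pi\sqrt{(k^2-1)c/6}$. Far above it, zero padding asymptotically at least halves the decay rate under Xavier initialization. Finally, we show that the improvement never exceeds a universal constant factor.

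## 1 Introduction and related work

Orvieto et al. (2021) showed that the gradient and Hessian of a deep random network can vanish even when second moments are stable. In their convolutional experiments, zero padding aggravates the problem on small images and circular padding relieves it. They leave open which variance stabilizes such networks. This raises a question: *how do the two paddings compare on large images?*

The obvious guess is that zero padding is always worse, by an amount that disappears with the fraction of border pixels. This is correct for second moments (Prop. 2). We show that both parts of the guess fail for the almost sure growth rate.

The reason is weight sharing. Under circular padding, each Fourier mode evolves separately, and its good and bad stretches of layers average out. A border couples the modes, so the signal can pass into whichever mode the next stretch happens to amplify. Over $L$ layers, the better of two modes gains order $\sqrt{L/c}$ in log scale, while changing modes through a corner costs only $O(\ln L)$.

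**Related work.** Growth rates of fully connected networks are well understood (Newman, 1986; Hanin and Nica, 2020), and Kogler et al. (2026) compute the critical variance for leaky ReLU activations. For convolutions with periodic boundaries, Xiao et al. (2018) treat infinitely many channels, Dai and Heckel (2019) one channel, and Bassetti et al. (2024) Bayesian linear networks of finite width. Matveev et al. (2026) study joint depth-width scaling numerically, also with circular padding. In the learning-rate analysis of Wu et al. (2026), zero padding enters as a correction governed by the boundary fraction.

The closest comparison of boundary conditions that we know is by Longhi (2020). He finds different Lyapunov spectra for open and periodic photonic lattices with fluctuating hopping, but does not show an increase of the top exponent. That weak coupling can raise a Lyapunov exponent is familiar from Derrida and Hilhorst (1983) and Daido (1984). Here the coupling comes only from deleting connections, and the paths through the network carry signs and may cancel. We control these cancellations with the subharmonicity method of Herman (1983).

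We make three contributions.

- Zero padding beats circular padding at all large resolutions, by a margin independent of the resolution (Thm. 9).
- For many channels, we locate the crossover and show that zero padding asymptotically at least doubles the effective width at high resolution (Thm. 11).
- The gain is at most a universal factor, whatever the kernel size and resolution (Thm. 14).

## 2 Notation and setting

Let $\Omega=\{0,\dots,r-1\}^2$ be the pixels, $r\ge2$, and let $K=\{-m,\dots,m\}^2$ be the kernel offsets, $k=2m+1\ge3$. A signal is a vector $x\in\mathbb R^\Omega\otimes\mathbb R^c$. The layers, network and loss are
$$T_\ell=\sum_{s\in K}S_s\otimes W^\ell_s,\qquad T_{L:1}=T_L\cdots T_1,\qquad \mathcal L=\tfrac12|y-T_{L:1}x|^2 .$$
Here $W_s^\ell\in\mathbb R^{c\times c}$ and $S_se_u=e_{u+s}$. Under *circular padding*, $u+s$ is taken modulo $r$. Under *zero padding*, $e_{u+s}=0$ if $u+s\notin\Omega$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $C,\kappa$ may change from line to line.

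**Assumption 1 (Xavier initialization).** *All weights are independent $\mathcal N(0,1/(k^2c))$ variables.*

By Furstenberg and Kesten (1960), $L^{-1}\ln\|T_{L:1}\|$ and its expectation converge to the same constant, the former almost surely. We call this Lyapunov exponent $\lambda_{\rm circ}$ or $\lambda_{\rm zero}$. It is finite by Lemma 6 below. Multiplying all weights by a gain $g$ adds $\ln g$ to it.

For a path $\mathbf s=(s_1,\dots,s_n)\in K^n$, put $S_{\mathbf s}=S_{s_n}\cdots S_{s_1}$ and $W_{\mathbf s}=W^n_{s_n}\cdots W^1_{s_1}$. Then $T_{n:1}=\sum_{\mathbf s}S_{\mathbf s}\otimes W_{\mathbf s}$, and independence gives
$$\mathbb E[W_{\mathbf s}^\top W_{\mathbf s'}]=k^{-2n}\delta_{\mathbf s\mathbf s'}I,\qquad \mathbb E[W_{\mathbf s}XW_{\mathbf s'}^\top]=k^{-2n}\delta_{\mathbf s\mathbf s'}\operatorname{tr}(X)\,I/c. \tag{1}$$
Under zero padding, $P=k^{-2}\sum_sS_s$ is the symmetric transition matrix of a random walk killed on leaving $\Omega$. Let $\mu<1$ be its largest eigenvalue.

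**Proposition 2 (Second moments favor circular padding).** *The quantity $\mathbb E|T_{L:1}x|^2$ equals $|x|^2$ under circular padding and $\sum_u|x(u)|^2(P^L\mathbf 1)(u)$ under zero padding. In particular, $\lambda_{\rm zero}\le\frac12\ln\mu$.*

*Proof.* By (1), $\mathbb E|T_{L:1}x|^2=k^{-2L}\sum_{\mathbf s}|(S_{\mathbf s}\otimes I)x|^2$, which gives both formulas. Under zero padding it follows that $\mathbb E\|T_{L:1}\|_F^2\le cr^2\mu^L$. Now apply Jensen's inequality. ∎

To describe typical behavior, let $\xi$ be a $\mathrm{Gamma}(c,1)$ variable divided by $c$. With $\psi$ the digamma function, set
$$\gamma_c=\tfrac12\mathbb E\ln\xi=\tfrac12(\psi(c)-\ln c).$$
Then $-\frac1{2c}<\gamma_c<-\frac1{4c}$ and $4c\gamma_c\to-1$. This is the exponent of a product of complex Gaussian matrices (Forrester, 2013).

**Lemma 3 (One Gaussian layer).** *Let $G\in\mathbb R^{c\times n}$ have i.i.d. $\mathcal N(0,1/c)$ entries, let $w\in\mathbb C^n$ be a unit vector, and put $a=|w^\top w|$. Then $|Gw|^2$ has mean $1$ and variance $(1+a^2)/c$. For $0<q\le1$,*
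$$\mathbb E|Gw|^{2q}\le\mathbb E\xi^q,\qquad \mathbb E\ln|Gw|^2\ge2\gamma_c+\tfrac12\ln(1-a^2).$$
*If $a=0$, then $|Gw|^2$ has the law of $\xi$.*

*Proof.* Change the phase of $w$ so that $w^\top w=a$. Its real and imaginary parts are then orthogonal, with squared norms $(1\pm a)/2$. Thus $|Gw|^2=((1+a)\chi+(1-a)\chi')/(2c)$ for independent $\chi^2_c$ variables $\chi,\chi'$. This equals $\xi(1+aU)$, where $\xi=(\chi+\chi')/(2c)$ and $U=(\chi-\chi')/(\chi+\chi')$. The variable $U$ is symmetric, lies in $[-1,1]$, and is independent of $\xi$. The claims follow from concavity and from $\mathbb E\ln(1+aU)=\frac12\mathbb E\ln(1-a^2U^2)$. ∎

For $\theta\in\mathbb R^2$, define
$$\widehat W^\ell(\theta)=\sum_se^{is\cdot\theta}W^\ell_s,\qquad \omega_\theta=(e^{is\cdot\theta}/k)_{s\in K},\qquad\varphi(\theta)=k^{-2}\sum_se^{is\cdot\theta}.$$
The matrix $G_\ell=k(W^\ell_s)_{s\in K}\in\mathbb R^{c\times k^2c}$ is as in Lemma 3, and $\widehat W^\ell(\theta)v=G_\ell(\omega_\theta\otimes v)$.

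**Proposition 4 (Circular baseline).** *For every $\theta\in\frac{2\pi}r\mathbb Z^2$,*
$$\gamma_c+\tfrac14\ln(1-\varphi(2\theta)^2)\le\lambda_{\rm circ}\le\gamma_c .$$
*In particular, $\lambda_{\rm circ}=\gamma_c-O(k^4/r^4)$ as $r/k\to\infty$.*

*Proof.* The Fourier transform splits $T_\ell$ into the blocks $\widehat W^\ell(\theta)$ (see Sedghi et al., 2019). Apply Lemma 3 layer by layer, noting that $a\le|\varphi(2\theta)|$. This gives the lower bound, and also $\mathbb E\|T_{L:1}\|^{2q}\le cr^2(\mathbb E\xi^q)^L$. Hence $\lambda_{\rm circ}\le\frac1{2q}\ln\mathbb E\xi^q$, which tends to $\gamma_c$ as $q\to0$.

Finally, $\varphi$ is a product of two $m$-Lipschitz factors that vanish at $4\pi/k$. Choosing both coordinates of $\theta$ within $\pi/r$ of $2\pi/k$ gives $|\varphi(2\theta)|\le(\pi k/r)^2$. ∎

The exponent also governs the loss landscape at initialization. The proof is in App. A.

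**Proposition 5 (Gradient and curvature).** *Use either padding with gain $g$, and suppose that $\lambda_g=\lambda+\ln g\ne0$. For Lebesgue-almost every $(x,y)$, almost surely,*
$$\lim_{L\to\infty}\tfrac1L\ln|\nabla\mathcal L|=\lim_{L\to\infty}\tfrac1L\ln\|\nabla^2\mathcal L\|=\max(\lambda_g,2\lambda_g).$$

## 3 Reversal through a single corner and implications for initialization

One corner pixel already produces the reversal. We first show that a short run of layers can be replaced by its second moment at little cost.

**Lemma 6 (Averaging over a few layers).** *For any deterministic matrix $A$ and signal $x$,*
$$\mathbb E\ln|AT_{n:1}x|^2\ge\ln\mathbb E|AT_{n:1}x|^2-2-2n/c .$$

*Proof.* Put $x_j=T_{j:1}x$ and $F_j=\mathbb E[\,|Ax_n|^2\mid T_1,\dots,T_j]$. We may assume $F_0>0$. For $j<n$, averaging over layer $j+1$ gives $F_j=\langle x_j,(M_j\otimes I)x_j\rangle$ with a deterministic $M_j\succeq0$.

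Given the first $j-1$ layers, the channels of $x_j$ are i.i.d. centered Gaussian vectors. So $F_j/F_{j-1}$ is conditionally a convex combination of $\chi^2_c/c$ variables for $j<n$, and of $\chi_1^2$ variables for $j=n$. Conclude by concavity of the logarithm and $\mathbb E\ln(\chi^2_d/d)=\psi(d/2)-\ln(d/2)\ge-2/d$. ∎

From here on the layers are zero-padded. Let $\Phi(\rho)=k^{-2}\sum_sS_s\rho S_s^\top$. We write $\Pi$ for the projection onto a nonempty set of pixels, and also for $\Pi\otimes I$.

**Proposition 7 (Joining blocks of layers).** *Suppose that $\eta>0$ and*
$$\Phi^n(\rho)\succeq\eta\operatorname{tr}(\Pi\rho)\,\Pi\quad\text{for all }\rho\succeq0. \tag{2}$$
*Put $E_L=\mathbb E\ln(\|\Pi T_{L:1}\Pi\|_F^2/c)$. Then, for every $L$,*
$$2\lambda_{\rm zero}\ge\frac{E_L+\ln\eta-2-2n/c}{L+n}.$$

*Proof.* Take a unit signal $x=\Pi x$. Group consecutive layers so that $x_j=D_jB_j\cdots D_1B_1D_0x$, where each $B_i$ has $L$ layers and each $D_i$ has $n$. Let $\mathcal B$ denote all the $B_i$, and let $X_j=\mathbb E[x_jx_j^\top\mid\mathcal B]$. By (1),
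$$X_j=\Phi^n\big(\operatorname{tr}_{\rm ch}(B_jX_{j-1}B_j^\top)\big)\otimes I/c,$$
where $\operatorname{tr}_{\rm ch}$ is the partial trace over channels. Induction with (2) gives
$$X_J\succeq\eta^{J+1}\prod_{j=1}^J\frac{\|\Pi B_j\Pi\|_F^2}{c}\;(\Pi\otimes I/c).$$

The conditional mean of $|x_J|^2$ given $\mathcal B,D_0,\dots,D_j$ has the form $|AD_jx'|^2$, where $A$ and $x'$ depend only on $\mathcal B,D_0,\dots,D_{j-1}$. Applying Lemma 6 once for each $j=0,\dots,J$ yields
$$\mathbb E\ln|x_J|^2\ge\mathbb E\ln\operatorname{tr}X_J-(J+1)(2+2n/c).$$
Divide by the number of layers and let $J\to\infty$. ∎

Now let $\Pi$ project onto the corner pixel $0$. Inclusion-exclusion gives
$$\Pi=\sum_{s\in\{0,1\}^2}(-1)^{s_1+s_2}S_sS_{-s}.$$
By Cauchy–Schwarz, $\Pi\rho\Pi\preceq4k^4\Phi^2(\rho)$. So (2) holds with $n=2$ and $\eta=1/(4k^4)$.

**Lemma 8 (The corner benefits from the better of two modes).** *For the corner projection,*
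$$E_L\ge2\gamma_cL+\tfrac14\sqrt{L/c}+2\ln P^L(0,0).$$

*Proof.* Let $A$ be the $c\times c$ block of $T_{L:1}$ from pixel $0$ to itself. By concavity, it suffices to bound $\mathbb E\ln|Av|^2$ for each real unit vector $v$. Fourier inversion on the *kernel* gives
$$T_\ell=\sum_{\theta\in\frac{2\pi}kK}U_\theta PU_\theta^*\otimes\widehat W^\ell(\theta),\qquad U_\theta=\operatorname{diag}(e^{-iu\cdot\theta})_{u\in\Omega}.$$
The vectors $\omega_\theta$ at these frequencies are orthonormal. Hence the matrices $\widehat W^\ell(\theta)$ are independent apart from the relation $\widehat W^\ell(-\theta)=\overline{\widehat W^\ell(\theta)}$. For $\theta\ne0$, their laws are invariant under multiplication by a phase.

Take $\alpha=(2\pi/k,0)$ and $\beta=(0,2\pi/k)$. For $|z|=|z'|=1$, multiply $\widehat W^\ell(\pm\alpha)$ by $z^{\pm1}$ and $\widehat W^\ell(\pm\beta)$ by $z'^{\pm1}$ in every layer. The resulting block $A(z,z')$ has the law of $A$.

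The vector $z^LA(z,z')v$ is a polynomial in $z$. Its constant term comes from choosing the mode $-\alpha$ in every layer. This term has squared norm $P^L(0,0)^2e^{Z_\alpha}$, where
$$Z_\theta=\ln|\widehat W^L(\theta)\cdots\widehat W^1(\theta)v|^2 .$$
The logarithm of the norm of a vector polynomial is subharmonic. So the average of $\ln|A(z,z')v|^2$ over both circles is at least $2\ln P^L(0,0)+Z_\alpha$. Exchanging $z$ and $z'$ gives the same bound with $Z_\beta$. Therefore
$$\mathbb E\ln|Av|^2\ge2\ln P^L(0,0)+\mathbb E\max(Z_\alpha,Z_\beta).$$

By Lemma 3, $Z_\alpha$ and $Z_\beta$ are independent sums of $L$ independent copies of $\ln\xi$. Their difference $D$ satisfies $\mathbb ED^2=2L\psi'(c)\ge2L/c$. Its fourth cumulant is $2L\psi'''(c)\le12L\psi'(c)^2$, so $\mathbb ED^4\le6(\mathbb ED^2)^2$. Hölder's inequality gives $\mathbb E|D|\ge\sqrt{L/(3c)}$. Finally, $\mathbb E\max(Z_\alpha,Z_\beta)=2\gamma_cL+\frac12\mathbb E|D|$. ∎

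**Theorem 9 (Padding reversal).** *There are universal constants $C,\kappa>0$ such that, for all odd $k\ge3$, all $c\ge1$ and all $r\ge Ck\sqrt c\,\ln^{3/2}(kc)$,*
$$\lambda_{\rm zero}\ \ge\ \gamma_c+\frac{\kappa}{c\ln(kc)}\ \ge\ \lambda_{\rm circ}+\frac{\kappa}{c\ln(kc)} .$$

*Proof.* Let $L$ be even, and consider a walk from $0$ with uniform steps in $\{-m,\dots,m\}$. By Cauchy–Schwarz at time $L/2$, it is at $0$ at time $L$ with probability at least $1/(kL)$. Every such loop has a cyclic rotation that stays nonnegative, so nonnegative loops have probability at least $1/(kL^2)$. By Hoeffding's maximal inequality, the walk reaches $[r,\infty)$ by time $L$ with probability at most $e^{-r^2/(2m^2L)}$. The two coordinates are independent, so
$$P^L(0,0)\ge(2kL^2)^{-2}\qquad\text{if }r^2\ge2m^2L\ln(2kL^2).$$
Under this condition, Prop. 7, Lemma 8 and $\gamma_c<0$ give
$$2(\lambda_{\rm zero}-\gamma_c)\ge\frac{\frac14\sqrt{L/c}-4\ln(2kL^2)-\ln(4k^4)-6}{L+2}.$$
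Let $L$ be the least even integer above $M^2c\ln^2(kc)$. The positive term in the numerator is at least $\frac M4\ln(kc)$, and the others are $O(\ln M+\ln(kc))$. For a large universal $M$, the numerator is thus at least $\ln(kc)$. The condition on $r$ holds if $C$ is large. The second inequality is Prop. 4. ∎

**Implications for initialization.** The critical variance is $e^{-2\lambda}/(k^2c)$, so it depends on the padding even as $r\to\infty$. Taking $\ln g=-\gamma_c-\kappa/(2c\ln(kc))$ in Prop. 5 gives the following.

**Corollary 10 (Same weights, opposite failures).** *For all $k$ and $c$ there is a variance for which the following holds almost surely, for almost every $(x,y)$. With circular padding, the gradient and Hessian vanish exponentially in depth at every resolution. With zero padding, they explode exponentially at every resolution covered by Thm. 9.*

## 4 Reversal in networks with many channels

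With many channels, we can use nearly $c$ modes instead of two, and a large window instead of one pixel. This removes both logarithmic factors in Thm. 9. Define
$$r_*=\pi\sqrt{(k^2-1)c/6}.$$

**Theorem 11 (Crossover and size of the gain).** *Fix $k$, and let $c\to\infty$ with $r/r_*\to t\in(0,\infty]$. Then $4c\lambda_{\rm circ}\to-1$, and*
$$-\frac12-\frac2{t^2}\ \le\ \liminf4c\lambda_{\rm zero}\ \le\ \limsup4c\lambda_{\rm zero}\ \le\ -\frac1{t^2}.$$
*In particular, for large $c$, we have $\lambda_{\rm zero}<\lambda_{\rm circ}$ if $t<1$ and $\lambda_{\rm zero}>\lambda_{\rm circ}$ if $t>2$.*

The proof uses two lemmas, proved in App. B. Fix $\varepsilon\in(0,\frac14)$. Constants in this section and in App. B may depend on $k$ and $\varepsilon$.

**Lemma 12 (Mixing in a window).** *Let $R\le r$ be a large integer, let $\mathcal I=[\varepsilon R,(1-\varepsilon)R]\cap\mathbb Z$, and let $\Pi$ project onto $\mathcal I^2$. Then (2) holds with some $n\le CR^2$ and $\eta=\kappa R^{-4}$.*

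**Lemma 13 (The best of many modes).** *There is an even $L=(8(1-2\varepsilon)+o(1))\,c\ln c$ such that*
$$E_L\ge2L\ln\langle f,Pf\rangle-o(\ln c)\qquad(c\to\infty),$$
*uniformly in $r$, $\Pi$ and unit vectors $f\in\mathbb R^\Omega$ with $\Pi f=f$ and $\langle f,Pf\rangle>0$.*

*Proof of Thm. 11.* Prop. 4 gives the circular limit. Let $\nu=(k^2-1)/12$ be the variance of a one-dimensional step, so that $r_*^2=2\pi^2\nu c$. We have $P=P_1\otimes P_1$, where $P_1$ is a Toeplitz matrix whose symbol has its unique maximum $1$ at $0$, with second derivative $-\nu$. By Kac, Murdock and Szegő (1953), its largest eigenvalue is $1-(1+o(1))\pi^2\nu/(2r^2)$. Prop. 2 now gives the upper bound.

For the lower bound, fix $0<t'<t$ and put $R=\lfloor t'r_*\rfloor$. Let $f=f_1\otimes f_1$, where $f_1$ is the unit vector supported on $\mathcal I$ with
$$f_1(a)\propto\sin\frac{\pi(a-\varepsilon R)}{(1-2\varepsilon)R}.$$
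A Riemann sum gives
$$1-\langle f_1,P_1f_1\rangle=\frac1{2k}\sum_{|s|\le m}\sum_{a\in\mathbb Z}(f_1(a+s)-f_1(a))^2=\frac{(1+o(1))\pi^2\nu}{2(1-2\varepsilon)^2R^2}.$$
In Lemma 12 we have $n=O(c)$ and $\ln\eta=-2\ln c+O(1)$. Prop. 7 and Lemma 13 therefore yield
$$\liminf4c\lambda_{\rm zero}\ge-\frac2{(1-2\varepsilon)^2t'^2}-\frac1{2(1-2\varepsilon)}.$$
Let $\varepsilon\to0$ and $t'\to t$. ∎

**Consequences for effective width.** A Xavier-initialized Gaussian linear MLP of width $d$ has exponent $-(1+o(1))/(2d)$ (Newman, 1986). So $-1/(2\lambda)$ is a natural effective width. For $r\gg r_*$, it is $(2+o(1))c$ with circular padding and at least $(4-o(1))c$ with zero padding.

**Consequences for small images.** The $7\times7$ experiments of Orvieto et al. (2021) point to the other side of the crossover. For $k=3$ and $r=7$, Prop. 2 gives $\lambda_{\rm zero}\le\ln\frac{1+2\cos(\pi/8)}3<-0.052$. Prop. 4 with $\theta=(2\pi/7,2\pi/7)$ gives $\lambda_{\rm circ}>-0.044$ for all $c\ge6$. This agrees with the ordering they observe for ReLU networks.

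## 5 Vanishing persists under zero padding

Larger kernels and images offer more modes to choose from. One might hope to reach in this way the width $k^2c$ that Orvieto et al. obtain by counting paths. The next result, proved in App. C, rules this out for large $k$.

**Theorem 14 (The gain is at most a constant factor).** *There is a universal $\kappa>0$ such that $\lambda_{\rm zero}\le-\kappa/c$ for all $k$, $c$ and $r$.*

By Props. 4 and 5, Xavier initialization therefore gives exponentially vanishing gradients and curvature under both paddings. The gap of order $1/c$ in Thm. 11 has the largest possible order.

## 6 Conclusion and outlook

The border of an arbitrarily large image changes the growth rate of a deep linear convolutional network, in the direction opposite to the one that second moments predict.

Our results take the depth to infinity first, and they use linear activations and Gaussian weights. We do not know whether the reversal holds for ReLU networks. We have also not decided the range $1\le t\le2$ in Thm. 11, or whether its constant $\frac12$ is sharp.

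## References

- F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, P. Rotondo (2024). Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. arXiv:2406.03260.
- Z. Dai, R. Heckel (2019). Channel normalization in convolutional neural network avoids vanishing gradients. arXiv:1907.09539.
- H. Daido (1984). Coupling sensitivity of chaos. *Prog. Theor. Phys.* 72.
- B. Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- B. Derrida, H. Hilhorst (1983). Singular behaviour of certain infinite products of random 2×2 matrices. *J. Phys. A* 16.
- P. Forrester (2013). Lyapunov exponents for products of complex Gaussian random matrices. *J. Stat. Phys.* 151.
- H. Furstenberg, H. Kesten (1960). Products of random matrices. *Ann. Math. Statist.* 31.
- B. Hanin, M. Nica (2020). Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.* 376.
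- M. Herman (1983). Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58.
- M. Kac, W. Murdock, G. Szegő (1953). On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.* 2.
- C. Kogler, T. Schwarz, S. Kittle (2026). Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949.
- J.-L. Lions, J. Peetre (1964). Sur une classe d'espaces d'interpolation. *Publ. Math. IHÉS* 19.
- S. Longhi (2020). Stochastic non-Hermitian skin effect. arXiv:2008.06470.
- M. Matveev, P. Esser, G. Kutyniok, M. Seleznova (2026). Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624.
- C. Newman (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Commun. Math. Phys.* 103.
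- A. Orvieto, J. Kohler, D. Pavllo, T. Hofmann, A. Lucchi (2021). Vanishing curvature and the power of adaptive methods in randomly initialized deep networks. arXiv:2106.03763.
- H. Sedghi, V. Gupta, P. Long (2019). The singular values of convolutional layers. *ICLR*.
- S. Wu et al. (2026). Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494.
- L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, J. Pennington (2018). Dynamical isometry and a mean field theory of CNNs. arXiv:1806.05393.

## A Gradient and Hessian

*Proof of Prop. 5.* Absorb the gain into the layers and write $\lambda$ for $\lambda_g$.

*Upper bounds.* Given $\varepsilon>0$, choose $n$ with $\mathbb E\ln\|T_{n:1}\|\le n(\lambda+\varepsilon)$. Apply the strong law to consecutive blocks of $n$ layers, and use $\max_{\ell\le L}\ln^+\|T_\ell\|=o(L)$ for leftover layers. Almost surely,
$$\ln\|T_j\cdots T_i\|\le(\lambda+\varepsilon)(j-i+1)+o(L)\quad\text{uniformly in }i\le j\le L.$$
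Let $A=T_{L:1}$. Each nonzero first or second partial derivative of $Ax$ is obtained by replacing one or two layers with matrices of norm at most $1$. It is therefore at most $e^{\lambda L+o(L)}$, uniformly. The chain rule bounds all $O(L^2)$ entries of $\nabla\mathcal L$ and $\nabla^2\mathcal L$ by $e^{\max(\lambda,2\lambda)L+o(L)}$.

*Lower bounds.* For independent standard Gaussian $x,y$, we have $\Pr(|\langle y,Ax\rangle|\le L^{-4}\|A\|)\le CL^{-2}$. By Borel–Cantelli and Fubini, both $|\langle y,Ax\rangle|$ and $|Ax|$ are almost surely $e^{\lambda L+o(L)}$, for almost every $(x,y)$. Scale the first two layers by $\alpha$ and $\beta$. At $\alpha=\beta=1$,
$$\partial_\alpha\mathcal L=|Ax|^2-\langle y,Ax\rangle,\qquad\partial_\alpha\partial_\beta\mathcal L=2|Ax|^2-\langle y,Ax\rangle .$$
Since $\lambda\neq0$, both have modulus $e^{\max(\lambda,2\lambda)L+o(L)}$. They are derivatives along directions whose norms do not depend on $L$. ∎

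## B Analysis of networks with many channels

### B.1 Mixing in a window

*Proof of Lemma 12.* We work in one dimension and take a tensor square at the end. Let $q_j(b)$ be the probability that the walk from $0$ lies in $\{1,\dots,R-1\}$ at times $1,\dots,j$ and ends at $b$. We first check the standard estimate
$$q_j(b)\ge\kappa R^{-2}\qquad(b\in\mathcal I,\ MR^2\le j\le3MR^2) \tag{3}$$
for a suitable integer constant $M$.

The first step leads to $1$ with probability $1/k$. From there, optional stopping shows that the walk leaves $(0,\varepsilon R)$ upwards with probability at least $1/R$, and that its mean exit time is at most $CR$. By Markov's inequality, if $M$ is large, it exits into $\mathcal I$ within $(M-2)R^2$ steps with probability at least $1/(2R)$.

It remains to reach $b$ in a prescribed number of steps in $[R^2,3MR^2]$ without leaving $\{1,\dots,R-1\}$. Fix a small $\delta>0$. By Donsker's theorem, with probability bounded below, the walk survives until $\lfloor\delta R^2\rfloor$ steps remain and is then within $\sqrt\delta R$ of $b$. By the local limit theorem, it then ends at $b$ with probability at least $\kappa_0/(\sqrt\delta R)$, where $\kappa_0$ does not depend on $\delta$. By the Gaussian upper bound on transition probabilities, paths that exit during this last stretch contribute at most $\sup_{i\le\delta R^2}Ci^{-1/2}e^{-\varepsilon^2R^2/(Ci)}$. For small $\delta$ this is less than half of the preceding bound, which proves (3).

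Put $n=4MR^2+2$. Take $a,b\in\mathcal I$ and $MR^2\le j\le3MR^2$. Let $\alpha$ be the steps of a path counted by $q_j(a)$, run backwards from $a$ to $0$. Let $\beta$ be the steps of a path counted by $q_{n-2-j}(b)$. The words $\mathbf s=(\alpha,0,0,\beta)$ and $\mathbf s'=(\alpha,-1,1,\beta)$ satisfy
$$S_{\mathbf s}-S_{\mathbf s'}=S_\beta e_0e_0^\top S_\alpha=e_be_a^\top .$$
All words constructed in this way are distinct. Indeed, the step after the first global minimum of the partial sums distinguishes $\mathbf s$ from $\mathbf s'$. The time of that minimum then determines $j$, and hence $\alpha,\beta,a,b$.

Write $[A]$ for the map $\rho\mapsto A\rho A^\top$, so that $[A]+[A']=\frac12[A-A']+\frac12[A+A']$. Apply this identity to every pair in the one-dimensional map $\Phi_1^n=k^{-n}\sum_{\mathbf s}[S_{\mathbf s}]$. The result is a nonnegative combination of maps $[A]$, in which $[e_be_a^\top]$ has coefficient at least
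$$\frac1{2k^2}\sum_jq_j(a)\,q_{n-2-j}(b)\ge\kappa R^{-2}.$$
Since $\Phi=\Phi_1\otimes\Phi_1$, we obtain
$$\Phi^n(\rho)\succeq\kappa R^{-4}\sum_{a,b\in\mathcal I^2}e_be_a^\top\rho\,e_ae_b^\top=\kappa R^{-4}\operatorname{tr}(\Pi\rho)\,\Pi .\qquad∎$$

### B.2 The maximum of weakly correlated modes

Let $\Theta=c^{\varepsilon-1/2}\mathbb Z^2\cap[1,2]^2$ and $N=|\Theta|\sim c^{1-2\varepsilon}$. Let $L$ be an even integer nearest to $8c\ln N$, and put $H=L/c$. Write $\mathbb E_\ell$ for expectation given $G_1,\dots,G_\ell$. The next lemma adapts the truncated second moment method for the random energy model of Derrida (1981).

**Lemma 15 (Some mode barely decays).** *For $i\le N$ and $\ell\le L$, let $w^i_\ell$ be complex unit vectors determined by $G_1,\dots,G_{\ell-1}$. Put $Z_i=\sum_\ell\ln|G_\ell w_\ell^i|^2$. Let $\mathcal E$ be the event that*
$$\sum_\ell|\langle w^i_\ell,w^j_\ell\rangle|^2\le c^{1-\varepsilon}\ \ (i\ne j),\qquad\sum_\ell|(w^i_\ell)^\top w^j_\ell|^2\le c^{1-\varepsilon}\ \ (\text{all }i,j).$$
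*For fixed $\delta\in(0,\frac14)$, we have $\Pr(\mathcal E,\ \max_iZ_i<-2\delta H)\to0$ as $c\to\infty$, uniformly in the choice of vectors.*

*Proof.* We may assume that $\mathcal E$ always holds. To arrange this, add independent columns to the $G_\ell$ if necessary. From the first layer at which a partial sum would exceed its bound, replace the $j$-th vector by $(e_{2j-1}+\sqrt{-1}\,e_{2j})/\sqrt2$, for every $j$. This rule depends only on earlier layers and changes nothing on $\mathcal E$.

*First moments.* A Taylor expansion and Lemma 3 give, uniformly in $p\in[0,1]$,
$$\ln\mathbb E|Gw|^{2p}=\frac{p(p-1)(1+|w^\top w|^2)}{2c}+O(c^{-3/2}).$$
Hence $\sum_\ell\ln\mathbb E_{\ell-1}|G_\ell w^i_\ell|^{2p}=Hp(p-1)/2+o(1)$, with a deterministic error bound. It follows that $\mathbb Ee^{pZ_i}=e^{Hp(p-1)/2+o(1)}$. For $q=\frac12-\delta$, define
$$M_i=\prod_\ell\frac{|G_\ell w_\ell^i|^{2q}}{\mathbb E_{\ell-1}|G_\ell w_\ell^i|^{2q}}=\exp\Big(qZ_i+\tfrac H2(\tfrac14-\delta^2)+o(1)\Big).$$
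Then $\mathbb EM_i=1$. Both $\mathbb E[M_ie^{\delta Z_i}]$ and $\mathbb E[M_ie^{-\delta(Z_i+2\delta H)}]$ equal $e^{-H\delta^2/2+o(1)}$. So the truncation $M_i'=M_i\mathbf 1\{-2\delta H\le Z_i\le0\}$ satisfies
$$\mathbb EM'_i=1-o(1),\qquad M_i'\le(1+o(1))N^{1-4\delta^2}.$$

*Correlations.* For unit vectors $w,w'$, put
$$b=|\langle w,w'\rangle|^2+|w^\top w'|^2+|w^\top w|^2+|w'^\top w'|^2.$$
Let $\varrho$ be the largest inner product between real unit vectors in $\operatorname{span}(\operatorname{Re}w,\operatorname{Im}w)$ and $\operatorname{span}(\operatorname{Re}w',\operatorname{Im}w')$. We claim $\varrho^2\le8b$. This is trivial if $b>\frac14$. Otherwise, such vectors have the form $2\operatorname{Re}(zw)$ and $2\operatorname{Re}(z'w')$ with $|z|,|z'|\le1$, so $\varrho\le2|\langle w,w'\rangle|+2|w^\top w'|$.

The variables $|Gw|^{2q}$ and $|Gw'|^{2q}$ are even functions of the restrictions of $G$ to these spans. Their variances are at most $2/c$, because $|x^q-1|\le|x-1|$. Their Hermite components of degree $j$ have correlation at most $\varrho^j$ in modulus, and those of degree one vanish. Their covariance is therefore at most $2\varrho^2/c$.

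Thus, for $i\ne j$, the conditional mean of the product of the $\ell$-th factors of $M_i$ and $M_j$ is at most $1+Cb_\ell/c$. Here $b_\ell$ depends only on earlier layers and $\sum_\ell b_\ell\le4c^{1-\varepsilon}$. It follows that $\mathbb EM_iM_j\le1+o(1)$.

The sum $\sum_iM'_i$ now has mean $N(1-o(1))$ and second moment at most $N^2(1+o(1))$. It is therefore positive with probability $1-o(1)$. ∎

### B.3 Following modes in the presence of a border

*Proof of Lemma 13.* Fix a real unit vector $v\in\mathbb R^c$. For $\theta\in\Theta\cup-\Theta$, define
$$x_0^\theta(u)=f(u)e^{-i\theta\cdot u}v,\qquad x^\theta_\ell=T_{\ell:1}x_0^\theta,\qquad Y_\ell(\theta)=\sum_uh_\ell(u)e^{i\theta\cdot u}x^\theta_\ell(u),$$
where $h_\ell=P^{L-\ell}f$ is extended by zero outside $\Omega$. Then $Y_\ell(-\theta)=\overline{Y_\ell(\theta)}$. Since $L$ is even, Jensen's inequality gives $|Y_0|=\langle f,P^Lf\rangle\ge\langle f,Pf\rangle^L$. Also, $|Y_L(\theta)|\le\|\Pi T_{L:1}(\Pi\otimes v)\|_F$. Averaging over an orthonormal basis of vectors $v$ and using concavity, it suffices to prove
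$$\mathbb EX\ge-o(\ln c),\qquad X=\max_{\theta\in\Theta}\ln\frac{|Y_L(\theta)|^2}{|Y_0|^2}.$$

*Recursion.* By the definition of a layer, $Y_\ell=G_\ell y_\ell$, where
$$y_\ell=(e^{i\theta\cdot s}z_s/k)_{s\in K},\qquad z_s=\sum_uh_\ell(u+s)e^{i\theta\cdot u}x^\theta_{\ell-1}(u).$$
Since $Ph_\ell=h_{\ell-1}$, the average of the $z_s$ is $Y_{\ell-1}$. Equivalently, the orthogonal projection of $y_\ell$ onto $\omega_\theta\otimes\mathbb C^c$ is $\omega_\theta\otimes Y_{\ell-1}$. In particular, $y_\ell$ and $Y_\ell$ are almost surely nonzero. Put
$$w_\ell=y_\ell/|y_\ell|,\qquad v_\ell=Y_\ell/|Y_\ell|,\qquad\Delta_\ell=\ln(|y_\ell|^2/|Y_{\ell-1}|^2)\ge0 .$$
Then
$$\ln\frac{|Y_L(\theta)|^2}{|Y_0|^2}=Z(\theta)+\sum_\ell\Delta_\ell(\theta),\qquad Z(\theta)=\sum_\ell\ln|G_\ell w_\ell(\theta)|^2. \tag{4}$$
We show that either some $\sum_\ell\Delta_\ell(\theta)$ is large, or the modes decorrelate.

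*Overlaps.* Take distinct $\theta,\theta'\in\Theta\cup-\Theta$, and use primes for quantities at $\theta'$. The difference $\theta-\theta'$ is at distance at least $c^{\varepsilon-1/2}$ from $2\pi\mathbb Z^2$. Hence
$$\tau^2:=1-|\langle\omega_\theta,\omega_{\theta'}\rangle|^2=1-\varphi(\theta-\theta')^2\ge\kappa c^{2\varepsilon-1}.$$
Let $Q_\ell=|\langle v_\ell,v'_\ell\rangle|^2$ and $\tilde Q_\ell=|\langle w_\ell,w'_\ell\rangle|^2$. Write $w_\ell=\sqrt{1-\sigma^2}\,\omega_\theta\otimes v_{\ell-1}+\zeta$, with $\zeta\perp\omega_\theta\otimes\mathbb C^c$ and $|\zeta|^2=\sigma^2=1-e^{-\Delta_\ell}\le\Delta_\ell$. Expanding the inner product gives
$$\sqrt{\tilde Q_\ell}\le\sqrt{(1-\tau^2)Q_{\ell-1}}+\tau(\sigma+\sigma')+\sigma\sigma'.$$
As $\tilde Q_\ell\le1$, the last term adds at most $2\sigma\sigma'$ after squaring. For the other two, use $(x+y)^2\le x^2/(1-\tau^2/2)+2y^2/\tau^2$. This yields
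$$\tilde Q_\ell\le(1-\tau^2/2)Q_{\ell-1}+5(\Delta_\ell+\Delta'_\ell).$$
Multiply by $1+\tau^2/2$ and sum over $\ell$:
$$\frac{\tau^2}2\sum_\ell\tilde Q_\ell\le1+\sum_\ell(Q_\ell-\tilde Q_\ell)+8\sum_\ell(\Delta_\ell+\Delta'_\ell). \tag{5}$$

*Fluctuations.* Let $D_\ell$ be either $Q_\ell-\tilde Q_\ell$ or $\ln|G_\ell w_\ell|^2$. It is a function of $|G_\ell w_\ell|^2$, $|G_\ell w_\ell'|^2$ and $\langle G_\ell w_\ell,G_\ell w'_\ell\rangle$. Given the past, these are averages of $c$ i.i.d. uniformly subexponential variables, and $D_\ell$ vanishes at their means. They lie within $\frac12$ of their means except with probability $Ce^{-\kappa c}$. All moments of $D_\ell$ are uniformly bounded, by the $\chi^2$ representation in Lemma 3. Taylor's theorem therefore gives, for every $p\ge2$,
$$|\mathbb E_{\ell-1}D_\ell|\le C/c,\qquad\mathbb E_{\ell-1}|D_\ell|^p\le C_pc^{-p/2}.$$
By Burkholder's inequality, $\sum_\ell D_\ell$ has $L^p$ norm $O_p(\ln c)$. There are $O(c^2)$ such sums. Taking $p$ large, we find that all of them have modulus at most $c^{\varepsilon/2}$ with probability $1-o(1)$.

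*Conclusion.* Work on this event. If $\sum_\ell\Delta_\ell(\theta)>c^{\varepsilon/2}$ for some $\theta$, then $X\ge0$ by (4). Otherwise, (5) gives $\sum_\ell\tilde Q_\ell\le Cc^{1-3\varepsilon/2}\le c^{1-\varepsilon}$ for every pair. Since $w_\ell(-\theta)=\overline{w_\ell(\theta)}$, the event $\mathcal E$ of Lemma 15 then holds for the modes in $\Theta$.

Hence $\Pr(X<-2\delta H)\to0$ for every small fixed $\delta$. Moreover, $X\ge Z(\theta)$ for any one $\theta\in\Theta$, and $Z(\theta)$ has $L^2$ norm $O(\ln c)$. By Cauchy–Schwarz, $\mathbb EX\ge-2\delta H-o(\ln c)$. Since $\delta$ is arbitrary and $H=O(\ln c)$, the lemma follows. ∎

## C Upper bound for zero padding

We use the vector-valued form of M. Riesz's theorem, with $p=3/2$. There is a universal constant $A$ such that, for trigonometric polynomials $f_j$ on the two-dimensional torus and axis-parallel rectangles $R_j\subset\mathbb Z^2$,
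$$\Big\|\Big(\sum_j|\mathcal P_{R_j}f_j|^2\Big)^{1/2}\Big\|_{L^p}\le A\,\Big\|\Big(\sum_j|f_j|^2\Big)^{1/2}\Big\|_{L^p}. \tag{6}$$
Here $\mathcal P_R$ keeps the Fourier coefficients in $R$. Indeed, each $\mathcal P_R$ is a signed sum of four modulated copies of the quadrant projection. That projection is bounded on $L^p$ by Riesz's theorem, and on $L^p(\ell^2)$ by the Marcinkiewicz–Zygmund theorem.

*Proof of Thm. 14.* For finitely supported $x:\mathbb Z^2\to\mathbb R^c$, let $\|x\|_*$ be the $L^p$ norm of $\hat x(\theta)=\sum_ue^{i\theta\cdot u}x(u)$, with normalized measure. Then $\max_u|x(u)|\le\|x\|_*\le|x|$. Fix $a\in(0,1)$ so small that
$$(A+1)^a\,2^{-(1-a)/2}\le\tfrac34 .$$
Following the $J$-method of interpolation (Lions and Peetre, 1964), define
$$J(x)=\|x\|_*^a|x|^{1-a},\qquad V(x)=\inf\Big\{\sum_iJ(x_i):x=\sum_ix_i\Big\},$$
where the sums are finite. Then $V$ is a norm and $\|x\|_*\le V(x)\le J(x)\le|x|$. For random $z$, Hölder's inequality gives
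$$\mathbb EJ(z)\le(\mathbb E\|z\|_*)^a(\mathbb E|z|^2)^{(1-a)/2}. \tag{7}$$

Let $Tx=T_{n:1}(\mathbf 1_\Omega x)$, and let $F$ be the product of the same $n$ convolutions on all of $\mathbb Z^2$. A path $\mathbf s$ contributes a translate of $W_{\mathbf s}x$ to $Fx$. It contributes the same translate of $W_{\mathbf s}\mathbf 1_{R_{\mathbf s}}x$ to $Tx$, where $R_{\mathbf s}$ is the possibly empty rectangle of starting points from which the path stays in $\Omega$. By (1),
$$\mathbb E|Tx|^2+\mathbb E|(F-T)x|^2=\mathbb E|Fx|^2=|x|^2$$
and
$$\mathbb E|\widehat{Tx}(\theta)|^2=k^{-2n}\sum_{\mathbf s}|\mathcal P_{R_{\mathbf s}}\hat x(\theta)|^2 .$$
Jensen's inequality and (6) give $\mathbb E\|Tx\|_*\le A\|x\|_*$. Lemma 3, applied at each frequency, gives
$$\mathbb E\|Fx\|_*\le(\mathbb E\xi^{3/4})^{2n/3}\|x\|_*.$$
In particular, $\mathbb E\|(F-T)x\|_*\le(A+1)\|x\|_*$.

We have $\mathbb E\xi^{3/4}<1$ for every $c$, and $\mathbb E\xi^{3/4}=1-\frac3{32c}+O(c^{-2})$. So $\mathbb E\xi^{3/4}\le e^{-\kappa/c}$ for a universal $\kappa$. By (7), we can choose $n=\lceil Cc\rceil$, with $C$ universal, so that $\mathbb EJ(Fx)\le\frac18J(x)$ for all $x$.

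There are now two cases.

- If $\mathbb E|Tx|^2\le\frac12|x|^2$, then (7) gives $\mathbb EV(Tx)\le\mathbb EJ(Tx)\le\frac34J(x)$.
- Otherwise $\mathbb E|(F-T)x|^2\le\frac12|x|^2$, and (7) gives $\mathbb EV(Tx)\le\mathbb EJ(Fx)+\mathbb EJ((F-T)x)\le\frac78J(x)$.

Applying this to each term of a decomposition of $x$ shows that $\mathbb EV(Tx)\le\frac78V(x)$. Signals supported in $\Omega$ satisfy $|x|\le rV(x)$. Iterating over independent blocks therefore gives $\mathbb E|T_{jn:1}x|\le r(7/8)^j|x|$. Hence
$$\lambda_{\rm zero}\le\frac{\ln(7/8)}n\le-\frac\kappa c.\qquad∎$$
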